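# Breaking the n/ε bound in approximating the discounted {0-1} knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. gave a fully polynomial-time approximation scheme (FPTAS) with running time $O(n^3/\varepsilon)$ for the discounted {0-1} knapsack problem (D{0-1}KP) with $n$ item groups. We prove that for every fixed $\gamma\in(0,1]$ there are a constant $c>0$ and a randomized FPTAS with running time $\tilde O(n/\varepsilon^{1-c}+1/\varepsilon^{1+\gamma})$. Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the input integers. The time is thus polynomially smaller than $n/\varepsilon$ whenever $n$ is at least a fixed positive power of $1/\varepsilon$. The result also covers the 0-1 knapsack problem, for which even $\tilde O(n/\varepsilon)$ was posed as an open problem. It yields a randomized exact algorithm with running time $\tilde O(n\,Opt^{1-c}+Opt^{1+\gamma})$. The constant $c$ is very small, and the contribution is theoretical.

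**Keywords:** Discounted {0-1} knapsack problem; Approximation scheme; Dynamic programming; (min,+)-convolution

## 1. Introduction

D{0-1}KP was introduced by Guldan [15] and studied further by Rong et al. [24]. He et al. [17] solved it exactly in time $O(nS)$, where $S$ is the total value. Scaling the values gave their main theorem, an $O(n^3/\varepsilon)$-time FPTAS.

Better bounds follow from work on the multiple-choice knapsack problem. The schemes of Lawler [20] and of Bansal and Venkaiah [5] solve D{0-1}KP in time $\tilde O(n^2/\varepsilon)$. Bringmann, Fischer and Nakos [7] obtained $\tilde O(n/\varepsilon^2)$ for a minimization version.

More is known for the 0-1 knapsack problem (0-1 KP). Chan [9] obtained $\tilde O(n^{3/2}/\varepsilon)$. After improvements by Jin [18] and others, Chen et al. [12] and Mao [22] reached $\tilde O(n+\varepsilon^{-2})$, and [12] records $\tilde O(n/\varepsilon)$ as open. Following the subquadratic 3SUM algorithm of [2], Chen et al. [13] obtained $\tilde O(n+\varepsilon^{-\rho})$, where $\rho$ is the exponent of (min,+)-convolution; Zhou [25] reports $\rho\le1.834$. None of these bounds is below $n/\varepsilon$ when $n\le\varepsilon^{-0.834}$. In the exact setting, [14] improves Bellman's dynamic program on all instances by a factor of less than $\log\log n$.

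This article goes below $n/\varepsilon$ by a polynomial factor. It has three components:

1. a fast (min,+)-convolution of a long array with a polynomially shorter list of shifts;
2. an algorithm, Block-DKP, that adds $s$ item groups to a table of length $L\le s^{O(1)}$ in time $\tilde O(Ls^{1-c})$ after preprocessing;
3. an approximation scheme, Fast-DKP, whose rounding error does not grow with the number of blocks.

Several ideas come from earlier work.

- The first component builds on the idea of Chan, Itakura, Ma and Yu [10], developed after [2], of solving 3SUM through selected entries of a subset convolution. We use a large alphabet so that the sets may have very different sizes. The coefficient formula is a case of [19], and its trimmed evaluation follows [6].
- The second uses the reweighting of Chazelle and Welzl [11], Assouad's duality argument [4], leave-one-out prediction as in [16], and geometric radii as in [21].
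- For the third, rounding without accumulation appears for Subset Sum in [8] and, in another form, for 0-1 KP in [22]. Ashvinkumar's near-linear approximation of restricted shortest paths [3] is related but is not used.

Section 2 states the result. Sections 3, 4 and 5 develop the three components, and Section 6 concludes.

## 2. Preliminary

**Definition 1** (D{0-1}KP [15,17]). There are a capacity $C$ and $n$ groups of three items with positive integer values and weights. In each group the third item has the combined value of the other two. Its weight exceeds each of theirs but is less than their sum. A *selection* takes at most one item per group. The goal is a selection $x$ of weight $w(x)\le C$ with maximum value $p(x)$. This maximum is denoted $Opt$.

We regard each group as having four *options*, one of them empty. The relations among the three items are never used, so all results hold for arbitrary groups of at most three items, including 0-1 KP.

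Let $\lambda=2+\log_2(nW/\varepsilon)$, where $W$ is the largest input integer. "Polylogarithmic" and $\tilde O$ refer to factors $\lambda^{O(1)}$, whose exponents may depend on $\gamma$. All input and table entries have polylogarithmic length. "With high probability" (w.h.p.) means failure probability $2^{-a\lambda}$ for any desired constant $a$, so union bounds over $2^{O(\lambda)}$ events are allowed.

**Theorem 1.** *For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Given a D{0-1}KP instance and $0<\varepsilon\le1$, Fast-DKP runs in time*
$$\tilde O\big(n/\varepsilon^{1-c}+1/\varepsilon^{1+\gamma}\big)$$
*and returns a feasible selection. W.h.p. its value is at least $Opt/(1+\varepsilon)$.*

**Corollary 1.** *With the same $\gamma$ and $c$, D{0-1}KP can be solved exactly w.h.p. in time $\tilde O(n\,Opt^{1-c}+Opt^{1+\gamma})$.*

**Proof.** Obtain a value $A\ge Opt/2$ with $\varepsilon=1$, and run again with $\varepsilon=1/(2A+1)$. □

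In Sections 3 and 4, the parameters $g$ and $s$ are at most $2^{O(\lambda)}$ and exceed a sufficiently large fixed power of $\lambda$. The constant $c$ may change from one statement to the next.

## 3. Convolution with a short list of shifts

**Lemma 1.** *For every $\beta\ge1$ there is $c>0$ such that the following holds for $g\le L\le g^\beta$. Given integer sets $A,B,X$ with $|A|,|X|\le L$ and $|B|\le g$, the set $X\cap(A+B)$ can be found w.h.p. in time $\tilde O(Lg^{1-c})$.*

**Proof.** Split each of $A$ and $B$ evenly into $r=\lceil g^{1/8}\rceil$ parts. Fix an integer $q\ge e^{8(\beta+1)}$. For a multiple $m$ of $q$, put $N=q^m$ and identify $[0,N)$ with the vectors of $m$ digits in base $q$.

Let $\mathcal D$ be the set of vectors in which each digit occurs $m/q$ times. Then $|\mathcal D|\ge N/(m+1)^q$. Each $v\in\mathcal D$ has digit sum $|v|=\sigma:=(q-1)m/2$, and exactly $\tau=(q!)^{m/q}\ge Ne^{-m}$ vectors lie coordinatewise below it.

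Choose the least $m$ with $N^2/\tau\ge\Lambda Lg/r^2$, for a large polylogarithmic $\Lambda$. Then $N^2/\tau=\tilde O(Lg/r^2)$ and $N\le g^{\beta+1}$. Hence $e^m\le g^{1/8}$ and $N\ge Lg^{1/2}$. In particular $L\le N^{1-\kappa}$ for $\kappa=1/(2\beta+2)$.

*Selected coefficients.* Let $H$ be a homogeneous polynomial of degree $\sigma$ in $m$ variables. For $|v|=\sigma$, its coefficient at exponent $v$ is
$$\frac1{\prod_i v_i!}\sum_{u\le v}(-1)^{|v|-|u|}\prod_i\binom{v_i}{u_i}H(u).\tag{1}$$
Indeed, this finite difference annihilates every monomial whose exponent is not at least $v$, and $v$ is the only such exponent of degree $\sigma$.

Suppose that at most $L$ coefficients with exponents in $\mathcal D$ are wanted. Consider the vectors below some wanted exponent, and fix a small constant $\eta>0$.

- Those with digit sum at most $\sigma-\eta m$ number at most $Ne^{-2\eta^2m/q^2}$, by Hoeffding's inequality.
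- The others number at most $L\binom{m+\lceil\eta m\rceil}{m}\le N^{1-\kappa/2}$.

So this downward closed set has size $O(N^{1-c_0})$ for a constant $c_0\in(0,\kappa/2]$. We can apply (1) within it, one coordinate at a time. Thus the wanted coefficients cost $\tilde O(N^{1-c_0})$ time if $H$ can be evaluated in polylogarithmic time.

*One trial.* Choose uniformly a prime $P\in[N,2N]$, a nonzero residue $t$, residues $t_1,t_2$, and an integer $k\in[0,\lceil\log_2g\rceil]$. Keep each $b\in B$ with probability $2^{-k}$. Map elements to
$$a'=ta+t_1,\qquad b'=tb+t_2,\qquad x'=tx+t_1+t_2\pmod P,$$
and discard images outside $[0,N)$.

For each part, form the sum of the monomials whose exponents are the images of its elements. Evaluate every homogeneous component at all $N$ digit vectors, one coordinate at a time. This takes $\tilde O(rN)$ time in total.

For each pair of parts, apply (1) to the degree-$\sigma$ component of the product. For every $x'\in\mathcal D$, this counts the pairs with $a'+b'=x'$ as vectors. Repeat with each $b$ weighted by its index. When the count is 1, this identifies $b$, and we test whether $x-b\in A$. A trial costs $\tilde O(rN+r^2N^{1-c_0})$.

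*Success probability.* Fix $x\in A+B$ and two parts containing a representation of it. With probability $\Omega(1/\log g)$, exactly one representation $(a,b)$ in these parts is kept. The images $a',b'$ are independent and uniform, so $a'+b'=x'\in\mathcal D$ holds with probability $|\mathcal D|\tau/P^2$. Conditioning on this leaves $t$ uniform and changes the distribution of $P$ by a factor of at most 4.

Any other counted pair $(a_2,b_2)$ has $a_2+b_2\ne x$ and $a_2+b_2\equiv x\pmod P$. For a given pair this has probability $\tilde O(1/N)$.

- If $a_2\not\equiv a$, then $a_2'$ lies below $x'$ with probability at most $\tau/(P-1)$. By the choice of $\Lambda$, the expected number of such counted pairs is at most $1/4$.
- If $a_2\equiv a$, then also $b_2\equiv b$. Such a second pair exists with probability $\tilde O(L/N)\le1/4$.

Hence $\tilde O(N/\tau)$ trials suffice. The total time is $\tilde O(Lg(1/r+N^{-c_0}))$. □

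**Lemma 2.** *Under the same conditions on $g$ and $L$, let $A$ be an array of length $O(L)$ with integer or infinite entries. Given $g$ integer pairs $(a_j,b_j)$ with $|a_j|=O(L)$, all values $\min_j(A[y-a_j]+b_j)$ and minimizing indices can be found w.h.p. in time $\tilde O(Lg^{1-c})$.*

**Proof.** Pad the array, replace infinity by a large integer, make all entries nonnegative, and append $j$ to the low bits of $b_j$. Reveal the entries one bit at a time. Each new minimum is twice the previous one plus 0, 1 or 2. Test these three values by Lemma 1, encoding an index and a value as one integer. □

## 4. Block-DKP: the algorithm for one block of groups

Put $\delta=s$ and $M=\delta L$. A *cell* is an integer interval $[j\delta,(j+1)\delta)$.

A *block* has $s$ groups with four options each. An option has an integer *shift* in $[0,3M]$ and an integer *cost*, and each group has an option of shift 0. We assume that the total shift of every selection is either at most $3M$ or at least $5M$. Only selections of the first kind are considered. Let $Z$ be the number of their distinct shifts.

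There are also at most $L$ *sources*, each with an integer position in $[0,M]$ and an integer cost. A *pair* $(q,x)$ consists of a source and a selection. Its position is the position of $q$ plus the shift of $x$, and its cost is the sum of their costs.

**Theorem 2.** *There is an absolute constant $C_0$ such that for every $\beta\ge1$ there is $c>0$ with the following property. If $s\le L\le s^\beta$, Block-DKP returns $\tilde O(L)$ pairs in time $\tilde O(Ls^{1-c}+Zs^{C_0})$. W.h.p., for every pair, some returned pair has no larger cost and lies within distance $\Lambda\delta$ of it, where $\Lambda$ is polylogarithmic.*

Selections are returned as pointers into tables. Ties between selections are broken lexicographically. Every exchange below moves a position by $\tilde O(\delta)<M$, so it never produces a selection of the excluded kind.

### 4.1. Rounds and pieces

Split the block evenly into $\lceil s^{1/4}\rceil$ *rounds*. Call a selection *canonical* if it is the cheapest one on its set of groups with exactly its shift. Restrictions of canonical selections are canonical. A selection is *constant* on a set of groups if it uses the same option number in all of them.

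**Lemma 3.** *There is $G=s^{\Omega(1)}$ with $G\le s^{1/16}$ such that a round of $r$ groups can be split into pieces of size $G$ and at most $\sqrt s$ singleton pieces. Every canonical selection on the round is constant on all but $O(\lambda+r/G^2)$ pieces. The split is found w.h.p. in time $\tilde O(Zs^{O(1)})$, with an absolute exponent.*

**Proof.** Put $b=\lfloor s^{1/4}\rfloor$. Choose a constant $d$ with $(b+1)^d>6Mbd+1$, and put $D=6\cdot2^d$.

Given $m$ canonical selections and a set of groups, an *atom* is a maximal subset on which all $m$ selections are constant. It is *large* if it has at least $b$ groups. We claim that there are at most $(16m)^D$ large atoms.

Each atom is described by a word in $\{0,1,2,3\}^m$. Natarajan's lemma [23] states that among more than $(mk^2)^D$ words in $[k]^m$, there are $D$ coordinates, with two distinct letters specified at each, on which all $2^D$ combinations occur. If the claim fails, at least $2^d$ of these coordinates use the same two letters $u,v$. Index these selections by the subsets $E\subseteq[d]$. Then there are large atoms $A_1,\dots,A_d$ such that selection $E$ uses $v$ on $A_a$ when $a\in E$, and $u$ otherwise.

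Order $b$ groups in each $A_a$. For $t\in\{0,\dots,b\}^d$, consider the change in shift caused by switching the first $t_a$ groups of each $A_a$ from $u$ to $v$. Two distinct vectors $t,t'$ give the same change. Take $E=\{a:t_a<t'_a\}$ and its complement. On the groups lying between $t$ and $t'$, these two selections differ but have equal shifts. Both restrictions are canonical, a contradiction.

Now let $\mu$ be a distribution on canonical selections, and suppose that at least $b^2$ groups remain. Put $G=\lfloor s^{1/(16D+16)}\rfloor$ and sample $m=O(G^2\lambda)$ selections from $\mu$. W.h.p., any two groups in one atom receive different option numbers with $\mu$-probability at most $G^{-2}$.

Add the samples one at a time. Each moves at most $4b(16m)^D$ groups out of large atoms, and $4bm(16m)^D<b^2$. So a large atom remains. Any $G$ of its groups form a piece on which a $\mu$-random selection is nonconstant with probability at most $1/G$.

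Start with equal weights on the at most $Z$ canonical selections. Repeatedly extract such a piece, and double the weights of the selections that are nonconstant on it. The total weight ends at most $Z(1+1/G)^{r/G}$. Taking logarithms pro
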